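\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mL}{\mathcal{L}}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf A Short Proof of Data-Based Synchronization \\ for Identical Controllable Linear Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lopez and M\"uller showed that identical controllable continuous-time linear agents can be synchronized with a leader by solving linear matrix inequalities built from one noise-free, persistently exciting experiment. If the directed graph has a spanning tree whose root observes the leader, then the inequalities are feasible and each solution yields distributed static gains. We give a short, self-contained proof under the same hypotheses, correcting a misprinted sign in the gains. Feasibility follows from one separating hyperplane, with no Riccati equation and no diagonal Lyapunov matrix for the graph. We also prove their criterion for heterogeneous agents, whose leader has purely imaginary spectrum, with one term of the controller changed. An example shows that a change is needed.
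\end{abstract}

\section{INTRODUCTION}

In leader-follower synchronization, every agent of a network has to track a leader using only information from its neighbors. For identical linear agents with a known model, a standard design multiplies a Riccati gain by a large coupling constant \cite{Tuna,ZLD}.

Persistently exciting data can take the place of a model \cite{Willems,DPT,LM22}. Discrete-time synchronization has been studied from data in, e.g., \cite{Jiao,Chang,LiCam}. In continuous time, Lopez and M\"uller \cite[Theorem~2]{LM24} obtained distributed gains from linear matrix inequalities (LMIs) with block diagonal unknowns, and showed that these LMIs are feasible. We take this as the main theorem of \cite{LM24}.

The difficulty in that theorem is feasibility under the block diagonal constraint. The proof in \cite{LM24}, which is the only one we know, constructs a feasible point from two existence theorems. One provides a positive definite solution of an algebraic Riccati equation, and the other a diagonal Lyapunov matrix for the pinned Laplacian \cite{ZLQL}. A high-gain estimate joins them. A continuous-time version of Willems' lemma \cite{LM22} and a rank lemma for Kronecker products then carry the result over to the data. The related model-based analysis in \cite{LWDR} also combines a single-agent matrix with diagonal graph weights.

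We prove the theorem without these tools. The hypotheses are those of \cite{LM24}: controllable agents, a spanning tree with a pinned root, and exact data from a piecewise constant persistently exciting input. If the LMIs were infeasible, a separating hyperplane would attach a matrix $V_j$ to each agent, with some $V_j\neq0$. The spanning tree forces $V_jB=0$, where $B$ is the input matrix. It follows that no input can make $\|V_jx\|$ decrease, which contradicts controllability. The passage to data is a matrix identity.

Separation is a classical way to study Lyapunov inequalities. It was used for diagonal solutions in \cite{BBP}, for block diagonal solutions in \cite{CHS}, and for the LMIs of a single control system in \cite{BV}. Our contribution is to apply it to the network inequality with the gains left free, so that neither a single-agent matrix nor graph weights have to be found.

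Section~\ref{secprel} sets up the problems and reproves the two known facts that we need. Section~\ref{sechom} contains the new proof. The remaining sections are not needed for it. They concern the heterogeneous result \cite[Theorem~3]{LM24}, which is proved for a modified controller in Section~\ref{sechet} and shown to fail for the original one in Section~\ref{secex}. Section~\ref{secconc} concludes.

\section{PRELIMINARIES}
\label{secprel}

\subsection{Notation}

For real vectors or matrices, $\langle V,W\rangle=\tr(V^\top W)$ and $\|V\|^2=\langle V,V\rangle$. Definite and semidefinite matrices are understood to be symmetric. The symbols $\col$ and $\blkdiag$ denote vertical and diagonal stacking, and $\otimes$ is the Kronecker product.

\subsection{Persistently exciting data}

Consider $\dot x=Ax+Bu$ with $x\in\R^n$ and $u\in\R^m$.

\begin{defn}[\cite{LM22}]
Let $T>0$ satisfy $T\,\mathrm{Im}(\lambda-\lambda')\notin2\pi\mathbb{Z}\setminus\{0\}$ for all eigenvalues $\lambda,\lambda'$ of $A$. An input equal to $\mu_k$ on $[kT,(k+1)T)$, $0\le k<M$, is \emph{piecewise constant persistently exciting} (PCPE) of order $n+1$ if the vectors $\col(\mu_k,\ldots,\mu_{k+n})$, $0\le k<M-n$, span $\R^{m(n+1)}$.
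\end{defn}

Let $U$, $X$ and $\dot X$ have the columns $u(kT)$, $x(kT)$ and $\dot x(kT)$, $0\le k<M$, with derivatives taken from the right. In \cite{LM24} they are called $\mathcal{H}_T(u)$, $\mathcal{H}_T(x(0))$ and $\mathcal{H}_T(\dot x(0))$. They satisfy
\begin{equation}
\dot X=AX+BU. \label{data}
\end{equation}

The next lemma is quoted without proof in \cite{LM24}. For completeness we include the usual Cayley--Hamilton argument (cf.\ \cite{vW}), combined with the sampling criterion of \cite{KHN}.

\begin{lem}[\cite{LM22}]
\label{lempe}
If $(A,B)$ is controllable and $u$ is PCPE of order $n+1$, then $\col(U,X)$ has full row rank.
\end{lem}
\begin{proof}
With $\Phi=e^{AT}$ and $\Psi=\int_0^Te^{At}dt$, we have $x((k+1)T)=\Phi x(kT)+\Psi B\mu_k$. Suppose that $\eta U+\xi X=0$ for row vectors $\eta,\xi$. Put $b_0=\eta$ and $b_l=\xi\Phi^{l-1}\Psi B$ for $l\ge1$. For $0\le k<M-n$ and $0\le r\le n$, column $k+r$ of this relation reads
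\[
\xi\Phi^rx(kT)+\sum_{l=0}^rb_{r-l}\,\mu_{k+l}=0.
\]
Sum over $r$ with the coefficients $c_r$ of the characteristic polynomial of $\Phi$. The state drops out, and excitation gives $\sum_{r=l}^nc_rb_{r-l}=0$ for $l=n,\ldots,0$. Since $c_n=1$, the rows $b_0,\ldots,b_n$ vanish in turn. Thus $\eta=0$, and $\xi q(\Phi)\Psi B=0$ for every polynomial $q$.

By the choice of $T$, the locally invertible map $z\mapsto e^{Tz}$ is injective on the spectrum of $A$. Hermite interpolation of its local inverses therefore expresses $A$ as a polynomial in $\Phi$. Hence $\xi\Psi A^kB=0$ for all $k$, and $\xi\Psi=0$ by controllability. An eigenvalue $\int_0^Te^{\lambda t}dt$ of $\Psi$ can vanish only if $\lambda\neq\bar\lambda$ and $e^{\lambda T}=e^{\bar\lambda T}=1$, which injectivity excludes. So $\xi=0$.
\end{proof}

\subsection{The communication graph}

There are $N$ followers. The weight $a_{ij}\ge0$ is positive exactly when there is an edge from $j$ to $i$, and $a_{ii}=0$. The pinning gain $g_i\ge0$ is positive exactly when $i$ observes the leader. Put $d_i=\sum_ja_{ij}$ and $g=\col_i(g_i)$. The pinned Laplacian $H=[h_{ij}]$ has $h_{ii}=d_i+g_i$ and $h_{ij}=-a_{ij}$ for $i\neq j$.

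\begin{assum}
\label{asssp}
Some node $r$ with $g_r>0$ has a directed path to every other follower.
\end{assum}

We use a vector form of the classical diagonal dominance argument (cf.\ \cite{Taussky}).

\begin{lem}
\label{lemgraph}
Let Assumption~\ref{asssp} hold. If elements $w_1,\ldots,w_N$ of a real inner product space satisfy
\begin{equation}
\sum_ih_{ij}\langle w_i,w_j\rangle\le0,\qquad j=1,\ldots,N, \label{sub}
\end{equation}
then they are all zero. In particular, $-H$ is Hurwitz.
\end{lem}
\begin{proof}
The Cauchy--Schwarz inequality gives
\[
(d_j+g_j)\|w_j\|\le\sum_ia_{ij}\|w_i\|,
\]
which also holds trivially if $w_j=0$. The right-hand sides add up to $\sum_id_i\|w_i\|$. Hence $w_r=0$, and all $N$ inequalities are equalities. By equality, $w_j=0$ implies $w_i=0$ whenever $a_{ij}>0$. The zero thus spreads from $r$ to every node.

If $H^\top w=\lambda w$ with $\mathrm{Re}\,\lambda\le0$, then the entries of $w$ satisfy \eqref{sub} in $\mathbb{C}=\R^2$, so $w=0$.
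\end{proof}

\subsection{The two synchronization problems}

The homogeneous network is
\begin{equation}
\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+Bu_i,\quad i=1,\ldots,N. \label{hom}
\end{equation}
Follower $i$ has access to the local error
\[
\delta_i=\sum_ja_{ij}(x_i-x_j)+g_i(x_i-x_0).
\]

\begin{prob}
\label{pr1}
Find distributed inputs for \eqref{hom} that give $x_i-x_0\to0$ for all $i$ and all initial states.
\end{prob}

The heterogeneous network, with $x_i\in\R^{n_i}$ and $y_i\in\R^p$, is
\begin{equation}
\begin{aligned}
\dot x_0&=A_0x_0, & y_0&=C_0x_0,\\
\dot x_i&=A_ix_i+B_iu_i, & y_i&=C_ix_i.
\end{aligned} \label{het}
\end{equation}

\begin{prob}
\label{pr2}
Find distributed inputs for \eqref{het} that give $y_i-y_0\to0$ for all $i$ and all initial states, including those of the controllers.
\end{prob}

\section{SYNCHRONIZATION OF HOMOGENEOUS AGENTS FROM DATA}
\label{sechom}

The proof is organized around the linear map
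\[
E(P,F)=(I_N\otimes A)P+(H\otimes B)F.
\]
We first find block diagonal arguments for which $E+E^\top\prec0$, and then express $E$ through the data.

\subsection{A model-based feasibility result}

\begin{lem}
\label{lemsep}
Let $(A,B)$ be controllable and let Assumption~\ref{asssp} hold. There are $P=\blkdiag_j\{P_j\}\succ0$ and $F=\blkdiag_j\{F_j\}$, with $P_j\in\R^{n\times n}$ and $F_j\in\R^{m\times n}$, such that $E(P,F)+E(P,F)^\top\prec0$.
\end{lem}
\begin{proof}
Suppose not. The matrices $E+E^\top$ obtained from such $P,F$ then form a convex cone that misses the cone of negative definite matrices. Separating the two cones gives a symmetric $Z\neq0$ with
\[
\langle Z,E(P,F)\rangle\ge0\ge\langle Z,Q\rangle
\]
for all such $P,F$ and all $Q\prec0$. The second inequality gives $Z\succeq0$. Write $Z=V^\top V$ with $V=[V_1\ \cdots\ V_N]$, where each block has $n$ columns. The first inequality becomes
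\begin{equation}
\sum_j\Bigl\langle V_j,\;V_jAP_j+\sum_ih_{ij}V_iBF_j\Bigr\rangle\ge0, \label{dual}
\end{equation}
and by continuity it holds for all $P_j\succeq0$ and all $F_j$. We test \eqref{dual} with one nonzero block at a time.

The choice $F_j=-B^\top$ gives $\sum_ih_{ij}\langle V_iB,V_jB\rangle\le0$ for each $j$. By Lemma~\ref{lemgraph}, $V_jB=0$ for all $j$.

The choice $P_j=vv^\top$ gives $\langle V_jv,V_jAv\rangle\ge0$ for all $v\in\R^n$. Along any solution of $\dot x=Ax+Bu$, we therefore have
\[
\tfrac{d}{dt}\|V_jx\|^2=2\langle V_jx,V_jAx\rangle\ge0.
\]
But every state can be steered to the origin. Hence $V_j=0$ for all $j$, contradicting $Z\neq0$.
\end{proof}

\subsection{Passing from the model to the data}

Put $\mL_g=[-g\ \ H]$ and $\mathcal{I}_g=[0_{N\times1}\ \ I_N]$. The next lemma is the change of variables of \cite{DPT}, written for a network.

\begin{lem}
\label{lemdata}
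Let $\col(U,X)$ have full row rank and let $H$ be invertible. For all $P\in\R^{nN\times nN}$ and $F\in\R^{mN\times nN}$, the equations
\begin{equation}
(\mL_g\otimes X)\Lambda=P,\qquad (I_{N+1}\otimes U)\Lambda=\col(0,F) \label{lin}
\end{equation}
have a solution. Each solution satisfies $(\mL_g\otimes\dot X)\Lambda=E(P,F)$.
\end{lem}
\begin{proof}
Let $[W_u\ \ W_x]$ be a right inverse of $\col(U,X)$, partitioned conformably. A solution is
\[
\Lambda=\col\bigl(0_{M\times nN},\;(I_N\otimes W_u)F+(H^{-1}\otimes W_x)P\bigr).
\]
By \eqref{data},
\[
\mL_g\otimes\dot X=(I_N\otimes A)(\mL_g\otimes X)+(\mL_g\otimes B)(I_{N+1}\otimes U).
\]
Multiplying on the right by any solution of \eqref{lin} gives the second claim.
\end{proof}

\subsection{The synchronization theorem}

\begin{thm}[{\cite[Theorem~2]{LM24}}]
\label{thmhom}
In \eqref{hom}, let $(A,B)$ be controllable and let Assumption~\ref{asssp} hold. Let $U,X,\dot X$ be recorded from one follower under a PCPE input of order $n+1$. Then there are $\Lambda\in\R^{M(N+1)\times nN}$, $P_i\in\R^{n\times n}$ and $F_i\in\R^{m\times n}$ with
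\begin{subequations}
\label{lmi}
\begin{gather}
(\mL_g\otimes X)\Lambda=\blkdiag_i\{P_i\}, \label{la}\\
(\mL_g\otimes\dot X)\Lambda+\Lambda^\top(\mL_g\otimes\dot X)^\top\prec0, \label{lb}\\
[U\ \ 0_{m\times MN}]\Lambda=0, \label{lc}\\
P_i\succ0,\quad i=1,\ldots,N, \label{ld}\\
(\mathcal{I}_g\otimes U)\Lambda=\blkdiag_i\{F_i\}. \label{le}
\end{gather}
\end{subequations}
For every solution of \eqref{lmi}, the inputs $u_i=-K_i\delta_i$ with $K_i=-F_iP_i^{-1}$ solve Problem~\ref{pr1}.
\end{thm}
\begin{proof}
Put $P=\blkdiag_i\{P_i\}$ and $F=\blkdiag_i\{F_i\}$. Together, \eqref{la}, \eqref{lc} and \eqref{le} are the equations \eqref{lin}. Lemma~\ref{lemdata} applies by Lemmas~\ref{lempe} and~\ref{lemgraph}. So these equations are always solvable for $\Lambda$, and they turn \eqref{lb} into $E+E^\top\prec0$, where $E=E(P,F)$. Lemma~\ref{lemsep} now gives feasibility.

Take any solution of \eqref{lmi}. The stacked error is $\delta=(H\otimes I_n)\col_i(x_i-x_0)$ and the stacked input is $u=FP^{-1}\delta$. Thus
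\begin{gather*}
\dot\delta=(I_N\otimes A)\delta+(H\otimes B)u=EP^{-1}\delta,\\
\tfrac{d}{dt}\,\delta^\top P^{-1}\delta=(P^{-1}\delta)^\top(E+E^\top)(P^{-1}\delta).
\end{gather*}
The last form is negative definite and $P\succ0$, so $\delta\to0$. Since $H$ is invertible, $x_i-x_0\to0$ for all $i$.
\end{proof}

\begin{rem}
The statement in \cite{LM24} prints $K_i=F_iP_i^{-1}$, while its proof derives the sign used here. The minus sign is necessary. For $N=n=m=1$, $A=0$ and $B=g_1=1$, the LMIs force $F_1<0$, and the printed gain gives the unstable loop $\dot\delta=-F_1P_1^{-1}\delta$.
\end{rem}

\begin{rem}
Unlike \cite[Lemma~2]{LM24}, Lemma~\ref{lemsep} does not exhibit a feasible point or show that the gains can be taken equal. The theorem asserts neither, and the controller is computed by solving \eqref{lmi} in both treatments.
\end{rem}

\section{SYNCHRONIZATION OF HETEROGENEOUS AGENTS FROM DATA}
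\label{sechet}

Let $U_i,X_i,\dot X_i,Y_i$ hold the samples of $u_i,x_i,\dot x_i,y_i$ in \eqref{het}, and define $X_0,\dot X_0,Y_0$ likewise. Suppose that $X_0$ has a right inverse $X_0^\dagger$, so that $\dot X_0X_0^\dagger=A_0$. Consider the controllers
\begin{align}
\dot\zeta_i&=\dot X_0X_0^\dagger\zeta_i-\sum_ja_{ij}(\zeta_i-\zeta_j)-g_i(\zeta_i-x_0), \label{obs}\\
u_i&=-K_i(x_i-\Pi_i\zeta_i)+\Gamma_i\zeta_i. \label{ctrl}
\end{align}
They differ from those of \cite[Theorem~3]{LM24} in the first term of \eqref{obs}, which here uses the current value of $\zeta_i$. The proof below is the standard output regulation argument (cf.\ \cite{Francis,WSA}).

\begin{thm}
\label{thmhet}
Let Assumption~\ref{asssp} hold, let all eigenvalues of $A_0$ have zero real part, and let $X_0$ have full row rank. For each follower, let $(A_i,B_i)$ be controllable, let the data come from a PCPE input of order $n_i+1$, and let $A_i-B_iK_i$ be Hurwitz. Then \eqref{obs}--\eqref{ctrl} solve Problem~\ref{pr2} for some $\Pi_i,\Gamma_i$ if and only if, for each $i$, some $S_i$ satisfies
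\begin{equation}
\dot X_iS_iX_0=X_iS_i\dot X_0,\qquad Y_iS_iX_0=Y_0. \label{dreg}
\end{equation}
In that case one can take $\Pi_i=X_iS_i$ and $\Gamma_i=U_iS_i$.
\end{thm}
\begin{proof}
By Lemma~\ref{lempe}, every pair $(\Pi_i,\Gamma_i)$ has the form $(X_iS_i,U_iS_i)$. After substituting the dynamics and cancelling $X_0$, \eqref{dreg} becomes
\begin{equation}
A_i\Pi_i+B_i\Gamma_i=\Pi_iA_0,\qquad C_i\Pi_i=C_0. \label{reg}
\end{equation}

Take any $\Pi_i,\Gamma_i$ and put $R_i=K_i\Pi_i+\Gamma_i$. Since $A_0$ and $A_i-B_iK_i$ have disjoint spectra, there is a unique $\Theta_i$ with
\begin{equation}
\Theta_iA_0=(A_i-B_iK_i)\Theta_i+B_iR_i. \label{syl}
\end{equation}
The vector $\col_i(\zeta_i-x_0)$ has the transition matrix $e^{-Ht}\otimes e^{A_0t}$, which decays exponentially by Lemma~\ref{lemgraph}. Moreover, $z_i=x_i-\Theta_ix_0$ satisfies
\[
\dot z_i=(A_i-B_iK_i)z_i+B_iR_i(\zeta_i-x_0),
\]
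so $z_i\to0$. Problem~\ref{pr2} is therefore solved exactly when $(C_i\Theta_i-C_0)e^{A_0t}\to0$ for all $i$. As $A_0$ has no decaying mode, this means $C_i\Theta_i=C_0$.

If \eqref{reg} holds, then $\Theta_i=\Pi_i$ and this condition is met. Conversely, if it is met, then $(\Theta_i,R_i-K_i\Theta_i)$ solves \eqref{reg}.
\end{proof}

\section{EXAMPLE}
\label{secex}

In \cite[Theorem~3 and Remark~3]{LM24}, the first term of \eqref{obs} is instead replayed from the leader's record and restarted every $T$ time units. On $[kT,(k+1)T)$ it equals $A_0e^{A_0(t-kT)}\zeta_i(kT)$. Because of the coupling terms, this need not be $A_0\zeta_i(t)$. We show that \eqref{dreg} is not sufficient for that controller.

Identify $\R^2$ with $\mathbb{C}$, with imaginary unit $\jmath$. Take $N=1$, $g_1=\gamma=1/10$, $T=3\pi/2$, $K_1=I_2$ and
\[
\dot x_0=\jmath x_0,\quad y_0=x_0,\qquad \dot x_1=u_1,\quad y_1=x_1.
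\]
Samples of a nonzero leader trajectory taken $T$ apart are orthogonal, so the leader data have full row rank at every time offset. The pair $(I_2,A_0)$ solves \eqref{reg}, so \eqref{dreg} is solvable for any PCPE experiment of order $3$.

Suppose that some choice of $\Pi_1,\Gamma_1$ solves Problem~\ref{pr2}. If $\zeta_1(0)=x_0(0)$, then $\zeta_1\equiv x_0$. As in the last proof, this forces $\Theta_1=I_2$, and \eqref{syl} gives $\dot x_1=-x_1+(1+\jmath)\zeta_1$.

Now let $x_0\equiv0$ and $\zeta_1(0)=1$. Solving interval by interval gives $\zeta_1(kT+\tau)=\rho^k\varphi(\tau)$ for $0\le\tau\le T$, where
\[
\varphi(\tau)=\frac{\jmath e^{\jmath\tau}+\gamma e^{-\gamma\tau}}{\jmath+\gamma},\qquad \rho=\varphi(T).
\]
Here $|\rho|=(1+\gamma e^{-\gamma T})/\sqrt{1+\gamma^2}>1.05$, and
\[
e^Tx_1((k+1)T)-x_1(kT)=\rho^k(1+\jmath)\int_0^Te^\tau\varphi(\tau)\,d\tau.
\]
The integral is nonzero, because its product with $\jmath+\gamma$ has imaginary part $\int_0^Te^\tau\cos\tau\,d\tau=-(e^T+1)/2$. Hence $y_1-y_0=x_1$ is unbounded, a contradiction.

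\section{CONCLUSIONS}
\label{secconc}

The homogeneous synchronization theorem of \cite{LM24} follows from a change of variables and one separating hyperplane. The spanning tree and controllability rule out the hyperplane directly, so no Lyapunov matrix has to be constructed. The graph lemma used in that proof also yields the heterogeneous criterion, provided that the controller evaluates the leader dynamics at its own current state.

\end{document}
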